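\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}

\title{\bf Concatenated opinion dynamics with median voting and positive individual thresholds converge on every fixed network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a chain of Friedkin--Johnsen (FJ) discussions separated by votes. An agent that is farther from the outcome of a vote than its acceptance threshold keeps its opinion during the next discussion. The other agents compromise, with stubbornness that is positive and bounded away from one. Convergence was known for strongly connected networks with median voting and one common threshold. We prove it for every fixed directed network, for individual thresholds that are all positive or all zero, and for every voting rule that is $1$-Lipschitz in the maximum norm, such as the median. For positive thresholds the trajectory has finite length, and with $n$ agents only $O(\log^n(1/\epsilon))$ discussions move an opinion by more than $\epsilon$, uniformly over bounded initial opinions. If the network is also strongly connected, these conclusions hold for arbitrary outcomes within the range of the current opinions. Without strong connectivity such outcomes can prevent convergence. So can voting rules with Lipschitz constant arbitrarily close to one, when the stubbornness levels may vary between discussions.
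\end{abstract}

\section{Introduction}

Collective decisions often take many meetings, each of which starts from the positions reached in the last. The concatenated Friedkin--Johnsen (FJ) model \cite{tian,concat} describes this situation. Every meeting is an FJ process \cite{fj}, in which agents average the opinions of their neighbours as in \cite{degroot} while remaining attached to the opinions they arrived with. The strength of that attachment is called stubbornness. The model has been used, for instance, to analyse international climate negotiations \cite{paris}.

When meetings end with a vote, stubbornness may respond to the outcome. Ohlin, Bencherki and Tegling \cite{ohlin} studied voters whose stubbornness can only grow. Swartling Sennhed \cite{thesis} and Wang, Swartling Sennhed, Ohlin and Tegling \cite{source} let it switch back and forth: an agent compromises if its opinion lies within a threshold of the median, and is intransigent otherwise. The main theorem of \cite{source} states that the opinions converge when the network is fixed and strongly connected, all agents share one threshold, and each agent has a constant level of partial stubbornness. To our knowledge, this is the strongest convergence result for the model. A quantitative estimate is given in \cite{source} only for thresholds large enough to force consensus, and other voting rules are left for future work.

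It is not evident that these hypotheses can be removed. Without strong connectivity, the median may lie outside the opinion range of a group that listens only to itself, and we show that suitably chosen outcomes of this kind keep such a group oscillating forever. Individual thresholds are known to destroy convergence in the related Hegselmann--Krause model \cite{etesami}. The general convergence theorems for bidirectional or cut-balanced averaging \cite{chazelle,cutbalance} do not apply, since an intransigent agent exerts influence and receives none.

We prove that the opinions converge on every fixed network, for individual thresholds that are all positive or all zero, and for every voting rule that is nonexpansive in the maximum norm (Theorem~\ref{th:main}). The partial stubbornness may vary arbitrarily, provided it stays positive and bounded away from one. For positive thresholds we also bound the length of the trajectory, and we bound the number of its steps larger than $\epsilon$ by a power of $\log(1/\epsilon)$. These bounds are new even in the setting of \cite{source}. On strongly connected networks with positive thresholds, better bounds hold for any outcomes between the extreme opinions (Theorem~\ref{th:strong}). Finally, we show that the latter bounds are nearly optimal for a fixed number of agents, and that in the generality of Theorem~\ref{th:main} the Lipschitz constant one cannot be increased (Theorem~\ref{th:sharp}).

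The main new tools are a contraction estimate for groups in which everybody compromises repeatedly (Lemma~\ref{le:contract}) and a comparison between the swings of the vote and the widest such group. From \cite{source} we take the comparison with the equilibrium determined by the intransigent agents, and an argument with upper limits. The idea of counting large steps instead of elapsed time comes from Chazelle \cite{chazelle}. The recursion in Lemma~\ref{le:pinned} is in the spirit of that work and of the bounded-variation results in \cite{veb}.

Section~\ref{sec:prelim} sets up the model and the problem. The results are stated and proved in Section~\ref{sec:results}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries and problem formulation}\label{sec:prelim}

\subsection{Notations}

Let $\mathbb{N}=\{0,1,\dots\}$, and let $\V=\{1,\dots,n\}$, $n\ge2$, be the set of agents. Vectors are written in bold, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm. For $\C\subseteq\V$, we write $\max_\C\x$ and $\min_\C\x$ for the extreme entries of $\x$ indexed by $\C$. A time \emph{interval} is a finite or infinite set of consecutive elements of $\mathbb N$. To \emph{cut} an interval means to partition it into intervals.

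\subsection{Basic notions from graph theory}

The network is a fixed row-stochastic matrix $W=[w_{ij}]$, whose smallest positive entry is denoted by $\omega$. Agent $i$ \emph{hears} agent $j$ if $w_{ij}>0$. A \emph{path} is a sequence of agents each of which hears the next. A set $\C$ is \emph{strongly connected} if there is a path inside $\C$ from any of its members to any other.

Let $\partial\C$ be the set of agents outside $\C$ that are heard by a member of $\C$. A nonempty set is \emph{closed} if $\partial\C=\emptyset$, and a \emph{closed class} is a closed strongly connected set. Distinct closed classes are disjoint, and every agent has a path to some closed class.

\subsection{The FJ model}

Given $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_n)$ with all $\theta_i\in(0,1]$, the FJ model is
\[
\y(t+1)=(I-\Theta)W\y(t)+\Theta\y(0).
\]
All row sums of $(I-\Theta)W$ are less than one. Hence, for any $W$, the opinions tend to $P\y(0)$, where $P=\sum_{k\ge0}[(I-\Theta)W]^k\Theta=(I-(I-\Theta)W)^{-1}\Theta$. The matrix $P$ is nonnegative and satisfies $P\mathbf 1=\mathbf 1$.

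\subsection{The concatenated FJ model with individual thresholds}

Let $\x(s)\in\mathbb R^n$ be the opinions at the start of discussion event $s\in\mathbb N$, and let $\mu(s)\in\mathbb R$ be the outcome of the vote held just before that event. (This outcome is indexed by $s-1$ in \cite{source}.) Fix $\bar\theta\in(0,1)$ and thresholds $\tau_1,\dots,\tau_n\ge0$. The stubbornness of agent $i$ at event $s$ satisfies
\begin{equation}\label{eq:stub}
\theta_i(s)\in(0,\bar\theta\,]\ \text{ if } |x_i(s)-\mu(s)|\le\tau_i,
\qquad
\theta_i(s)=1\ \text{ otherwise}.
\end{equation}
The agent \emph{compromises} in the first case and is \emph{intransigent} in the second. The values in $(0,\bar\theta\,]$ may be chosen in any way. The vector $\x(s+1)$ is the limit of the FJ model started at $\x(s)$, and is therefore determined by
\begin{equation}\label{eq:dyn}
x_i(s+1)=\theta_i(s)x_i(s)+(1-\theta_i(s))\sum_{j\in\V}w_{ij}x_j(s+1),\qquad i\in\V.
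\end{equation}

The outcomes follow a \emph{voting rule} $\varphi:\mathbb R^n\to\mathbb R$ if $\mu(s)=\varphi(\x(s))$ for all $s$. The rule is \emph{nonexpansive} if $|\varphi(\x)-\varphi(\y)|\le\|\x-\y\|$ for all $\x,\y$.

\begin{remark}
A rule that is nondecreasing in each opinion and satisfies $\varphi(\x+c\mathbf 1)=\varphi(\x)+c$ is nonexpansive, because $\x\le\y+\|\x-\y\|\mathbf 1$. This covers medians, quantiles, weighted and trimmed means, and medians of district medians. The model of \cite{source} is the case in which $\varphi$ is the median, $\V$ is strongly connected, the thresholds are equal, and each agent uses the same stubbornness whenever it compromises.
\end{remark}

Once the numbers $\theta_i(s)$ have been generated, \eqref{eq:dyn} is a linear recursion. Any sequence $\bu(s)$ that satisfies it with these coefficients is called a \emph{solution}. Constant multiples of $\mathbf 1$ are solutions. Put $\kappa:=(1-\bar\theta)\omega$.

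\begin{lemma}\label{le:basic}
Let $\bu$ be a solution.
\begin{itemize}
\item[(a)] If $\C$ is closed, then $\max_\C\bu(s)$ is nonincreasing and $\min_\C\bu(s)$ is nondecreasing.
\item[(b)] If $u_i(s+1)\ge u_j(s+1)$ for every $j$ heard by $i$, then $u_i(s)\ge u_i(s+1)$.
\item[(c)] Let $\bu$ be nonnegative during $[p,q]$ on a closed set containing $i$. Suppose that $i$ hears $j$ and that $u_j(s)\ge\alpha\ge0$ for $p<s\le q$. Then $u_i(s)\ge\min\{u_i(p),\omega\alpha\}$ for $p\le s\le q$. If moreover $i$ compromises at an event $r$ with $p\le r<q$, then $u_i(s)\ge\kappa\alpha$ for $r<s\le q$.
\end{itemize}
\end{lemma}

\begin{proof}
A closed set runs an FJ model of its own, with a stochastic matrix $P$. This gives (a). In (b), the recursion gives $u_i(s+1)\le\theta_i(s)u_i(s)+(1-\theta_i(s))u_i(s+1)$, and $\theta_i(s)>0$. Part (c) follows by induction from $u_i(s+1)\ge\theta_i(s)u_i(s)+(1-\theta_i(s))\omega\alpha$.
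\end{proof}

\subsection{Problem formulation}

Even in the model of \cite{source}, a large change of opinion can come arbitrarily late.

\begin{example}\label{ex:late}
Take three agents with $\x(0)=(0,\frac12,1)^\top$, median voting, partial stubbornness $\frac12$, and common threshold $\frac13+\eta$, where $0<\eta<\frac16$. Let $w_{12}=w_{32}=1$, $w_{21}=\frac13$ and $w_{23}=\frac23$. At first only agent 2 compromises, and $x_2(s)=\frac23-\frac16 2^{-s}$. Agent 3 first compromises at event $\lceil\log_2\frac1{6\eta}\rceil$, and its opinion then drops by at least $\frac16$.
\end{example}

We therefore measure convergence by the number of substantial changes.

\begin{definition}
An interval $J$ is an \emph{$\epsilon$-plateau} of $\x$ if $\|\x(s)-\x(t)\|\le\epsilon$ for all $s,t\in J$. Let $N(\epsilon)$ be the least number of $\epsilon$-plateaus into which $\mathbb N$ can be cut. The \emph{length} of the trajectory is $\Lambda:=\sum_{s\ge0}\|\x(s+1)-\x(s)\|$.
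\end{definition}

The opinions converge if and only if $N(\epsilon)<\infty$ for every $\epsilon>0$. At most $N(\epsilon)-1$ events change some opinion by more than $\epsilon$.

\begin{problem}
Find conditions on the network, the thresholds and the outcomes under which \eqref{eq:stub}--\eqref{eq:dyn} converges, and bound $N(\epsilon)$ and $\Lambda$.
\end{problem}

\section{Main results}\label{sec:results}

Let $d_\C(s):=\max_\C\x(s)-\min_\C\x(s)$, and put
\[
d_0:=d_\V(0),\qquad \tau:=\min_{i\in\V}\tau_i,\qquad \lambda(\epsilon):=\ln(3+d_0/\epsilon).
\]
In this section, the constants in $O(\cdot)$ depend only on $n$, $\omega$ and $\bar\theta$.

\begin{theorem}\label{th:main}
Consider \eqref{eq:stub}--\eqref{eq:dyn} with any row-stochastic $W$ and any nonexpansive voting rule. If the thresholds are all positive or all zero, then $\x(s)$ converges. If they are all positive, then for every $\epsilon>0$,
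\begin{equation}\label{eq:mainbound}
N(\epsilon)=O\Big(\big(1+\tfrac{d_0}{\tau}\big)\lambda(\tau)^{n^2}\lambda(\epsilon)^{n}\Big),
\qquad
\Lambda=O\Big(d_0\big(1+\tfrac{d_0}{\tau}\big)\lambda(\tau)^{n^2}\Big).
\end{equation}
\end{theorem}

The proof measures time in rounds. The \emph{events of} an interval $J$ are those $s$ with $s,s+1\in J$. An interval $[p,q]$ is a \emph{round} of a nonempty set $\C$ if every member of $\C$ compromises at one of its events. We say that $J$ \emph{contains $K$ rounds} of $\C$ if there are $t_0<\dots<t_K$ in $J$ such that each $[t_{k-1},t_k]$ is a round. The set $\C$ is \emph{pinned} on $J$ if one of its members is intransigent at all events of $J$, that is, if $J$ contains no round of $\C$.

Starting from $t_0=\min J$, choose $t_1,\dots,t_K$ successively as small as possible, stopping early if no further round exists. Then $\C$ is pinned on each $[t_{k-1},t_k-1]$. This cuts $J$ into at most $K$ intervals on which $\C$ is pinned, followed, if $t_K$ exists, by one last interval that starts after $K$ rounds. We call this \emph{cutting $J$ along $K$ rounds of $\C$}.

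The first lemma treats intervals on which every closed class is pinned or narrow.

\begin{lemma}\label{le:pinned}
Let $J$ be an interval with first element $p$, and let $\Delta\ge0$ and $\epsilon>0$. Suppose that every closed class $\cS$ is pinned on $J$ or has $d_\cS(p)\le\Delta$. Then $J$ can be cut into $O(\lambda(\epsilon)^{n-1})$ intervals that are $(\Delta+\epsilon)$-plateaus of $\x$.
\end{lemma}

\begin{proof}
Define a solution $\bv$ on $J$ by its initial value: $v_i(p)=x_i(p)-\frac12(\max_\cS\x(p)+\min_\cS\x(p))$ if $i$ belongs to a closed class $\cS$ that is not pinned, and $v_i(p)=0$ otherwise. Then $\|\bv(s)\|\le\Delta/2$ on $J$. So it suffices to cut $J$ into $\epsilon$-plateaus of $\bu:=\x-\bv$. The entries of $\bu$ stay between the extreme entries of $\x(p)$. On a closed class that is not pinned they are equal and constant in time, so $\bu$ remains a solution if we reset $\theta_i(s)=1$ on these classes. We may thus assume that all closed classes are pinned. The outcomes play no role in what follows.

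Let $\A$ be the set of agents that compromise at some event of $J$, and let $m=|\A|\le n-1$. Put $K:=n\lceil\kappa^{-n}\ln(2+2d_0/\epsilon)\rceil=O(\lambda(\epsilon))$. We show by induction on $m$ that $(K+1)^m$ plateaus suffice. For $m=0$, the solution $\bu$ is constant.

Let $m\ge1$. Since $\A$ contains no closed class, each of its members has a path to $\V\setminus\A$. Hence there is a unique vector $\z$ that agrees with $\bu(p)$ outside $\A$ and satisfies $z_i=\sum_jw_{ij}z_j$ for $i\in\A$. Its entries are convex combinations of those of $\bu(p)$. The constant sequence $\z$ is a solution on $J$. Thus $\be:=\bu-\z$ is a solution that vanishes outside $\A$, and $E:=\|\be(p)\|\le d_0$.

The two solutions $E\mathbf 1\pm\be$ are nonnegative and equal to $E$ outside $\A$. Apply Lemma~\ref{le:basic}(c) along shortest paths to $\V\setminus\A$, using one round of $\A$ for each link. After $n$ rounds, all entries of both solutions are at least $\kappa^nE$, so that $\|\be\|\le(1-\kappa^n)E$. Repeating this gives $\|\be\|\le\epsilon/2$ at all times after $K$ rounds.

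Now cut $J$ along $K$ rounds of $\A$. The interval that follows the $K$ rounds, if present, is an $\epsilon$-plateau of $\bu$. On each of the others at most $m-1$ agents compromise. Hence $K(K+1)^{m-1}+1\le(K+1)^m$ plateaus suffice.
\end{proof}

The second lemma shows that a closed class that completes many rounds must shrink, unless the outcomes overshoot its opinions on both sides. Put $\gamma:=\frac12\kappa^n\omega^{n^3}$.

\begin{lemma}\label{le:contract}
Let $\tau>0$, let $\cS$ be a closed class, and let $[p,q]$ contain $n^2$ rounds of $\cS$. Suppose that
\begin{equation}\label{eq:oneside}
\max_{p\le s\le q}\mu(s)\le\max\nolimits_\cS\x(p)+\tfrac\tau2
\qquad\text{or}\qquad
\min_{p\le s\le q}\mu(s)\ge\min\nolimits_\cS\x(p)-\tfrac\tau2 .
\end{equation}
Then $d_\cS(q)\le d_\cS(p)-\gamma\min\{d_\cS(p),\tau\}$. Condition \eqref{eq:oneside} holds in particular if $|\mu(s)-\mu(t)|\le d_\cS(p)+\tau$ for all $s,t\in[p,q]$.
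\end{lemma}

\begin{proof}
If both inequalities in \eqref{eq:oneside} fail, two outcomes differ by more than $d_\cS(p)+\tau$. This proves the last statement.

Let $D:=d_\cS(p)$, which we may assume positive. After reflecting and translating the opinions and outcomes, we have $0\le x_i(s)\le D$ and $\mu(s)\le D+\tau/2$ for all $i\in\cS$ and $s\in[p,q]$. Put
\[
\delta:=\tfrac12\min\{D,\tau\},\qquad \ell_0:=D-\kappa^n\delta\ge\tfrac D2,\qquad a_k:=\omega^{n^2k}\tfrac D2 .
\]
If $x_i(s)>D-\delta$, then $x_i(s)+\tau_i>\mu(s)$. Therefore
\begin{equation}\label{eq:top}
x_i(s)>D-\delta\ \text{ and }\ x_i(s)-\tau_i\le\mu(s)\quad\Longrightarrow\quad i\text{ compromises at event }s.
\end{equation}

For a nonempty $\C\subseteq\cS$ and a level $\ell\ge\ell_0$, call $(\C,\ell)$ a \emph{ridge} on an interval $J\subseteq[p,q]$ if, for all $s\in J$,
\[
\max\nolimits_\C\x(s)>\ell\qquad\text{and}\qquad x_j(s)\le\ell\ \text{ for all }j\in\partial\C .
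\]
Lemma~\ref{le:basic}(b), applied to an agent with the largest opinion in $\C$, gives the following fact.
\begin{itemize}
\item[$(\ast)$] If $x_j(s)\le\ell$ for all $j\in\partial\C$ and $s\in J$, then the times $s\in J$ with $\max_\C\x(s)>\ell$ form an initial segment of $J$, possibly empty.
\end{itemize}

\emph{Claim.} If $(\C,\ell)$ is a ridge on $J$ and $|\C|=k$, then $J$ can be cut into at most $k$ intervals, on each of which some fixed member of $\C$ has opinion at least $a_k$ throughout.

\smallskip
We use induction on $k$. The case $k=1$ holds because $\ell\ge D/2$. Let $k\ge2$.

\emph{Case 1: $\C$ is not strongly connected.} Then some nonempty proper subset $\C_1$ of $\C$ hears nobody in $\C_2:=\C\setminus\C_1$. Thus $\partial\C_1\subseteq\partial\C$ and $\partial\C_2\subseteq\partial\C\cup\C_1$. By $(\ast)$, the pair $(\C_1,\ell)$ is a ridge on an initial segment of $J$, and $\max_{\C_1}\x\le\ell$ on the remaining segment. On that remaining segment $(\C_2,\ell)$ is a ridge. The induction hypothesis gives at most $|\C_1|+|\C_2|=k$ intervals, and the Claim follows since $a_k$ is nonincreasing in $k$.

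\emph{Case 2: $\C$ is strongly connected.} Let $h(s):=\max_{i\in\C}(x_i(s)-\tau_i)$. Call an event $s$ of $J$ \emph{open} if $h(s)\le\mu(s)$.

\emph{Step 1.} We show that a subinterval $J'=[p',q']$ of $J$ without open events can be cut into at most $k$ intervals, on each of which some member of $\C$ stays at or above $a_{k-1}$.

At each event of $J'$, an agent attaining $h(s)$ is intransigent. Hence $h$ is nondecreasing on $J'$. Let $c\in\C$ attain $h(q')$. For $s\in J'$ we have $x_c(s)-\tau_c\le h(s)\le h(q')$, so $x_c(s)\le x_c(q')$. With $\ell':=\max\{\ell,x_c(q')\}$, all agents in $\partial(\C\setminus\{c\})\subseteq\partial\C\cup\{c\}$ therefore stay at or below $\ell'$ on $J'$. By $(\ast)$, the interval $J'$ consists of an initial segment on which $(\C\setminus\{c\},\ell')$ is a ridge, and a final segment on which $\max_\C\x\le\ell'$. The induction hypothesis cuts the initial segment into at most $k-1$ intervals of the required kind.

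If the final segment is nonempty, then $\ell<\max_\C\x(q')\le\ell'$, so $x_c(q')=\ell'$. Everybody heard by $c$ stays at or below $\ell'$ on this segment. Applying Lemma~\ref{le:basic}(b) backwards from $q'$ shows that $x_c=\ell'\ge D/2$ on the whole segment. It serves as the last interval.

\emph{Step 2.} We show that if $s$ is open, then $x_i(s+1)\ge D/2$ for all $i\in\C$.

Put $g_i:=D-x_i(s+1)\ge0$. Any $i\in\C$ with $g_i<\delta$ compromises at event $s$, since otherwise $x_i(s)=x_i(s+1)>D-\delta$, contradicting \eqref{eq:top}. For such an $i$, Lemma~\ref{le:basic}(c) applied to $D\mathbf 1-\x$ gives $g_j\le g_i/\kappa$ for each $j$ that $i$ hears. By the definition of a ridge, some $i\in\C$ has $g_i<\kappa^n\delta$. Following paths in $\C$ from this agent, each with fewer than $n$ links, we obtain $g_j<\delta\le D/2$ for all $j\in\C$.

\emph{Step 3.} Cut $J$ between $s$ and $s+1$ for every open event $s$. This gives intervals $J_0,J_1,\dots$ without open events. Consider $J_r$ with $r\ge1$, and cut it into at most $k$ pieces as in Step~1. By Step~2, all opinions in $\C$ are at least $a_{k-1}$ at the start of the first piece.

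Suppose that all opinions in $\C$ are at least $\alpha$, where $0\le\alpha\le a_{k-1}$, either at the start of a piece or at the time just before it. One member of $\C$ stays at or above $\alpha$ on that piece. The first part of Lemma~\ref{le:basic}(c), applied along paths in $\C$ to this member, shows that all opinions in $\C$ stay at or above $\omega^n\alpha$ on the piece. Going through the pieces in order, we find that all opinions in $\C$ stay at or above $\omega^{nk}a_{k-1}\ge a_k$ on $J_r$.

Thus \emph{every} member of $\C$ stays at or above $a_k$ on $J\setminus J_0$. Cut $J_0$ as in Step~1 and attach $J\setminus J_0$ to its last piece. This proves the Claim.

\smallskip
We now finish the proof of the lemma. If $\max_\cS\x(q)\le\ell_0$, then $d_\cS(q)\le D-\kappa^n\delta\le D-\gamma\min\{D,\tau\}$. Otherwise $(\cS,\ell_0)$ is a ridge on $[p,q]$, and the Claim cuts $[p,q]$ into at most $n$ intervals. At most $n-1$ of the $n^2$ rounds cross a cut, so one of the intervals contains $n$ rounds. Some member of $\cS$ stays at or above $a_n$ on it. By Lemma~\ref{le:basic}(c), with one round for each link of a path to this member, all opinions in $\cS$ are at least $\kappa^na_n=\gamma D$ at the end of that interval. Lemma~\ref{le:basic}(a) then gives $d_\cS(q)\le D-\gamma D$.
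\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose first that $\tau>0$.

\emph{Step 1: making the widths nearly constant.} For each closed class $\cS$, the integer $\lfloor 2d_\cS(s)/(\gamma\tau)\rfloor$ is nonincreasing in $s$. Cut $\mathbb N$ wherever one of these integers changes. This gives $O(1+d_0/\tau)$ intervals, on each of which every $d_\cS$ varies by less than $\gamma\tau/2$.

\emph{Step 2: controlling the vote.} Let $J$ be contained in one of these intervals. Call a closed class $\cS$ \emph{loose} on $J$ if it is not pinned on $J$ and $d_\cS(\min J)>\tau/2$. A class that is not loose on $J$ is not loose on any subinterval. Let $B=O(\lambda(\tau)^{n-1})$ be the bound of Lemma~\ref{le:pinned} for $\epsilon=\tau/2$.

Suppose that $J$ has a loose class. Choose a loose $\cS$ for which $\Delta:=d_\cS(\min J)$ is largest. Every closed class is then pinned on $J$ or has width at most $\Delta$. Lemma~\ref{le:pinned} cuts $J$ into at most $B$ intervals that are $(\Delta+\tau/2)$-plateaus. Let $J'$ be one of them, with first element $p$. By Step~1, $d_\cS(p)>\Delta-\tau/2$. Since the voting rule is nonexpansive,
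\[
|\mu(s)-\mu(t)|\le\Delta+\tau/2\le d_\cS(p)+\tau\qquad\text{for all }s,t\in J'.
\]
If $d_\cS(p)\le\tau/2$, then $\cS$ is not loose on $J'$. If $d_\cS(p)>\tau/2$, then $J'$ cannot contain $n^2$ rounds of $\cS$, because $d_\cS$ would drop by at least $\gamma\tau/2$ by Lemma~\ref{le:contract}. In that case $J'$ can be cut into at most $n^2$ intervals on which $\cS$ is pinned. Altogether, $J$ has been cut into at most $n^2B$ intervals, each with fewer loose classes than $J$.

A loose class has at least two members, so at most $n/2$ repetitions of this procedure remove all loose classes. Then apply Lemma~\ref{le:pinned} once more, with $\Delta=\epsilon=\tau/2$. As $(n^2B)^{n/2}B=O(\lambda(\tau)^{n^2})$, we have cut $\mathbb N$ into
\begin{equation}\label{eq:count}
O\big((1+d_0/\tau)\lambda(\tau)^{n^2}\big)
\end{equation}
intervals, each of which is a $\tau$-plateau without loose classes.

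\emph{Step 3: passing to scale $\epsilon$.} Let $J$ be one of these intervals, and let $\cS$ be a closed class that is not pinned on $J$. On $J$ the outcome varies by at most $\tau$, and $d_\cS\le\tau/2$. By Lemma~\ref{le:contract}, every $n^2$ rounds of $\cS$ in $J$ multiply $d_\cS$ by at most $1-\gamma$. Hence $d_\cS\le\epsilon/2$ after
\[
K:=n^2\lceil\gamma^{-1}\ln(2+2d_0/\epsilon)\rceil=O(\lambda(\epsilon))
\]
rounds. Cut $J$ along $K$ rounds of each such class, and superimpose the cuts. This gives at most $nK+1$ intervals, on each of which every closed class is pinned or has width at most $\epsilon/2$. Lemma~\ref{le:pinned} cuts each of them into $O(\lambda(\epsilon)^{n-1})$ intervals that are $\epsilon$-plateaus. Together with \eqref{eq:count}, this proves the bound on $N(\epsilon)$, and hence convergence.

No step is larger than $d_0$, and fewer than $N(\epsilon)$ steps are larger than $\epsilon$. Therefore
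\begin{equation}\label{eq:layer}
\Lambda\le\int_0^{d_0}N(\epsilon)\,d\epsilon .
\end{equation}
Since $\int_0^{d_0}\lambda(\epsilon)^n\,d\epsilon=d_0\int_0^1\ln^n(3+1/t)\,dt=O(d_0)$, the bound on $\Lambda$ follows.

\smallskip
\emph{Zero thresholds.} Now let all $\tau_i=0$. Write $x_i^+$ and $x_i^-$ for the upper and lower limits of $x_i(s)$, and put $r_i:=x_i^+-x_i^-$. Suppose that $r:=\max_ir_i>0$, and let $\cR:=\{i:r_i=r\}$.

Each $i\in\cR$ compromises infinitely often. Fix $\beta>\sum_jw_{ij}x_j^+$. For large $s$, \eqref{eq:dyn} gives $x_i(s+1)-\beta\le\theta_i(s)(x_i(s)-\beta)$, and hence $x_i^+\le\beta$. Thus $x_i^+\le\sum_jw_{ij}x_j^+$, and likewise $x_i^-\ge\sum_jw_{ij}x_j^-$. It follows that $r\le\sum_jw_{ij}r_j$, so $\cR$ is closed.

Let $a(s):=\max_\cR\x(s)$ and $b(s):=\min_\cR\x(s)$. These sequences are monotone, and $a(s)-b(s)\ge r$. By Lemma~\ref{le:basic}(b), the set of agents attaining $a$ can only shrink while $a$ is constant, and the same holds for $b$. No opinion in $\cR$ is eventually constant, so both $a$ and $b$ change infinitely often.

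Take a large $s$ with $a(s+1)<a(s)$, and the first $t\ge s$ with $b(t+1)>b(t)$. An agent can move only if its opinion equals the outcome. Hence $\mu(s)=a(s)$ and $\mu(t)=b(t)=b(s)$. For $i\notin\cR$ we have $|x_i(s)-x_i(t)|<r$, as $s$ is large. For $i\in\cR$, both $x_i(s)$ and $x_i(t)$ lie between $b(s)$ and $a(s)$. If $x_i(t)$ equals one of these two endpoints, then $x_i(s)$ equals the same endpoint, by the shrinking property. Consequently
\[
\|\x(s)-\x(t)\|<a(s)-b(s)=|\mu(s)-\mu(t)|,
\]
which is impossible for a nonexpansive rule. Thus $r=0$.
\end{proof}

\begin{remark}
The network has to be fixed. In Example~\ref{ex:late}, take the threshold $\frac14$ and exchange $w_{21}$ and $w_{23}$ after every event. Then agents 1 and 3 never compromise, and agent 2 oscillates forever.
\end{remark}

For positive thresholds, the voting rule was used only to secure \eqref{eq:oneside}. On a strongly connected network this condition already follows from
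\begin{equation}\label{eq:range}
\min\nolimits_\V\x(s)\le\mu(s)\le\max\nolimits_\V\x(s)\qquad\text{for all }s\in\mathbb N.
\end{equation}
The outcomes may then be random, depend on the history, or be set by an adversary.

\begin{theorem}\label{th:strong}
Consider \eqref{eq:stub}--\eqref{eq:dyn} with $\V$ strongly connected, positive thresholds, and any outcomes satisfying \eqref{eq:range}. Then $\x(s)$ converges, and for every $\epsilon>0$,
\[
N(\epsilon)=O\Big(\big(\tfrac{d_0}{\tau}+\lambda(\epsilon)\big)\lambda(\epsilon)^{n-1}\Big),
\qquad
\Lambda=O\Big(d_0+\tfrac{d_0^2}{\tau}\Big).
\]
The limit is a consensus if and only if $d_\V(s)\le\min_{i\ne j}(\tau_i+\tau_j)$ for some $s$.
\end{theorem}

\begin{proof}
The only closed class is $\V$. By \eqref{eq:range} and Lemma~\ref{le:basic}(a), condition \eqref{eq:oneside} holds on every interval. So every $n^2$ rounds reduce $d_\V$ by at least $\gamma\tau$ while $d_\V\ge\tau$, and multiply it by at most $1-\gamma$ afterwards. Hence $d_\V\le\epsilon/2$ after $K=O(d_0/\tau+\lambda(\epsilon))$ rounds. Cut $\mathbb N$ along $K$ rounds of $\V$ and apply Lemma~\ref{le:pinned} to each piece. This gives the bound on $N(\epsilon)$, and \eqref{eq:layer} gives the bound on $\Lambda$.

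The condition for consensus is clearly necessary. For sufficiency we argue as in \cite[Remark~2]{source}. Suppose that the limit $\z$ is not a multiple of $\mathbf 1$. By \eqref{eq:dyn}, an agent $i$ that compromises infinitely often has $z_i=\sum_jw_{ij}z_j$. The set of agents attaining $\max_\V\z$ is not closed, so one of them, say $i$, is eventually always intransigent. Since $\limsup_s\mu(s)\le z_i$ and $\tau_i>0$, this forces $\mu(s)<z_i-\tau_i$ for large $s$. In the same way, some $j$ attaining $\min_\V\z$ has $\mu(s)>z_j+\tau_j$ for large $s$. Hence $d_\V(s)\ge z_i-z_j>\tau_i+\tau_j$ for all $s$.
\end{proof}

For equal thresholds and $s=0$, the last condition is the consensus condition $\tau\ge d_0/2$ of \cite[Theorem~2]{source}. It remains to ask how far Theorems~\ref{th:main} and~\ref{th:strong} can be improved.

\begin{theorem}\label{th:sharp}
The following occur with a common threshold $\tau>0$ and outcomes satisfying \eqref{eq:range}. In (a)--(c), compromising agents always have stubbornness $\frac12$.
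\begin{itemize}
\item[(a)] On the directed cycle with three agents, for every $\tau\le\frac1{16}$, there are initial opinions with $d_0=1$ and outcomes such that $\Lambda\ge\frac1{16\tau}$.
\item[(b)] For every $n\ge3$ there are a strongly connected network, a threshold, initial opinions and a constant $c>0$ such that, for each sufficiently small $\epsilon$, some sequence of outcomes gives $N(\epsilon)\ge c\ln^{n-2}(1/\epsilon)$.
\item[(c)] There are a network with five agents, not strongly connected, a threshold, initial opinions and outcomes for which $\x(s)$ does not converge.
\item[(d)] On the same network, for every $L>1$, there are an $L$-Lipschitz voting rule, a threshold, initial opinions and event-dependent partial stubbornness levels in $(0,\frac12]$ for which $\x(s)$ does not converge.
\end{itemize}
\end{theorem}

\begin{proof}
Parts (a), (c) and (d) use the cycle $w_{12}=w_{23}=w_{31}=1$, with indices taken modulo 3, and proceed in phases. At the start of phase $k$, an agent $i$, the \emph{mover}, holds one extreme opinion of the cycle. Agent $i+1$ holds the other, at distance $D_k$. Agent $i+2$ lies strictly between them, at a small distance $g_k$ from the mover. During the phase only the mover compromises, and it stops at a small distance $g_{k+1}>0$ from agent $i+1$. The new configuration has the same form, with mover $i+1$ and $D_{k+1}=D_k-g_k$.

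(a) Take $D_0=1$ and $g_0=2\tau$, and let $\mu(s)$ be the opinion of the mover. Each event halves its distance to agent $i+1$. End the phase as soon as this distance lies in $(\tau,2\tau]$. As long as $D_k\ge\frac12$, only the mover compromises. Indeed, at every event of the phase its distance to agent $i+1$ exceeds $2\tau$. Its distance to agent $i+2$ is $g_k>\tau$ at the first event, and at least $D_k/2-2\tau>\tau$ afterwards. There are at least $\frac1{4\tau}$ such phases, and each adds at least $\frac12-2\tau\ge\frac14$ to $\Lambda$.

(b) Let $m=n-2$. Each agent $k\le m$ gives weight $\frac12$ to agents $k+1$ and $n$. Agents $m+1$ and $n$ give weight $\frac1n$ to everybody. They start at $1$ and $0$, respectively, and will never compromise. For $k\le m$, put $z_k:=2^{k-m-1}$ and $x_k(0):=\frac54z_k$. Let $\tau:=2^{-m-1}$.

The residuals $\rho_k:=x_k-\frac12x_{k+1}$, $k\le m$, are initially nonnegative, with $\rho_m=\frac18$. If agent $k$ alone compromises, then $x_k$ and $\rho_k$ fall by $\rho_k/2$, the residual $\rho_{k-1}$ (if $k>1$) grows by $\rho_k/4$, and the other residuals are unchanged. Under such moves the residuals stay nonnegative, so $z_k\le x_k\le\frac54z_k$. All opinions thus stay more than $\tau$ apart, and the outcome $\mu=x_k$ does make agent $k$ alone compromise.

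Define a schedule $\Pi_k(h)$ recursively: for $j=h,h-1,\dots,0$, move agent $k$ once and then, if $k>1$, run $\Pi_{k-1}(j)$. Suppose that $\rho_k\ge2^h4^k\epsilon$ when $\Pi_k(h)$ starts. Then $\rho_k\ge2^j4^k\epsilon$ before the move with index $j$. That move is larger than $\epsilon$ and leaves $\rho_{k-1}\ge2^j4^{k-1}\epsilon$. By induction, all moves of $\Pi_m(h)$ are larger than $\epsilon$ for $h=\lfloor\log_2\frac1{8\cdot4^m\epsilon}\rfloor$. Agent 1 moves once for each sequence $h\ge j_m\ge\dots\ge j_1\ge0$. Hence $N(\epsilon)\ge\binom{h+m}{m}\ge h^m/m!$.

(c) Add to the cycle two agents that hear only themselves and hold the opinions $2$ and $-2$. Let $\tau\le\frac1{16}$ be a power of $\frac12$, and start the cycle at $(1,-1,1-\tau)$, so that $D_0=2$ and $g_0=\tau$. Put $\vartheta_k:=2^{-k-2}\tau$, and let phase $k$ last $\log_2(1/\vartheta_k)$ events. Then $g_{k+1}=\vartheta_kD_k\le2^{-k-1}\tau$, so $\sum_kg_k\le2\tau$. Consequently, at the start of phase $k$, the mover $i$ and agent $i+2$ are within $2\tau$ of $(-1)^k$, and agent $i+1$ is within $2\tau$ of $(-1)^{k+1}$.

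During phase $k$ use the outcome $\mu(s)=x_i(s)+(-1)^k\tau$, which satisfies \eqref{eq:range}. We check that only the mover compromises, taking $k$ even by symmetry. The accepted opinions are those in $[x_i(s),x_i(s)+2\tau]$. Agent $i+1$ is always strictly below the mover. Agent $i+2$ is strictly below it at the first event. At later events $x_i(s)\le\tau$, so $x_i(s)+2\tau<1-2\tau\le x_{i+2}(s)$. The phases therefore continue forever, and the opinions do not converge.

(d) In (c), replace phase $k$ by its first event, and give the mover stubbornness $\vartheta_k$. The configurations at the starts of the phases are unchanged, so again there is no convergence. Now $\mu(s)$ is the largest opinion of the cycle plus $\tau$ for even $s$, and the smallest minus $\tau$ for odd $s$.

If $s$ and $t$ have the same parity, it follows that $|\mu(s)-\mu(t)|\le\|\x(s)-\x(t)\|$. Otherwise, two of the three opinions are at least $1-2\tau$ at one of these times, and two are at most $-1+2\tau$ at the other. Then $\|\x(s)-\x(t)\|\ge2-4\tau$, while $|\mu(s)-\mu(t)|\le2+2\tau$. For small $\tau$ we obtain $|\mu(s)-\mu(t)|\le L\|\x(s)-\x(t)\|$ for all $s,t$. McShane's extension \cite{mcshane},
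\[
\varphi_0(\y):=\inf_{s\in\mathbb N}\big(\mu(s)+L\|\y-\x(s)\|\big),
\]
is then $L$-Lipschitz and satisfies $\varphi_0(\x(s))=\mu(s)$. Let $\varphi(\y)$ be the median of $\min_\V\y$, $\varphi_0(\y)$ and $\max_\V\y$. This rule has the same two properties, and its value always lies between the extreme opinions.
\end{proof}

Parts (a) and (b) concern Theorem~\ref{th:strong}: the order $d_0^2/\tau$ of the length is optimal, and the exponent $n$ of the logarithm cannot be lowered below $n-2$. Part (c) shows that this theorem needs strong connectivity. Part (d) shows that the Lipschitz constant one in Theorem~\ref{th:main} is optimal for the class of stubbornness levels allowed by \eqref{eq:stub}. None of these examples uses the median.

\section{Conclusion}\label{sec:conclusion}

With a nonexpansive voting rule and positive individual thresholds, the concatenated FJ model \eqref{eq:stub}--\eqref{eq:dyn} converges on every fixed network. Its trajectories have finite length, and the number of steps larger than $\epsilon$ is polylogarithmic in $1/\epsilon$. Convergence also holds when all thresholds are zero. On strongly connected networks with positive thresholds, the outcomes only need to lie between the extreme opinions.

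Several questions remain. We have not treated populations in which some thresholds are zero and others positive. Our constants grow rapidly with $n$, and the bounds may not be tight for the median itself. We also do not know whether Theorem~\ref{th:sharp}(d) holds with constant levels of partial stubbornness.

\end{document}
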